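# Existence of Smooth Control Lyapunov Functions for Reach-While-Stay Properties Is Undecidable, Even for Two Stable Linear Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a switched system has a polynomial, or a $C^1$, control Lyapunov function (CLF) for a reach-while-stay (RWS) property. This holds in one fixed, large dimension, for two linear modes that are exponentially stable under arbitrary switching, with concentric balls as goal, initial and safe sets. Every instance we construct is solved by a memoryless controller with a fixed sampling period. Only the existence of the certificate is in doubt. It follows that the degree of a CLF has no computable bound, and that the least certifiable safe radius cannot be approximated within any constant factor. For quadratic modes and non-convex sets, four state variables suffice for undecidability. Finally, stabilizability by continuous feedback is undecidable for polynomial control-affine systems in dimension 13, even when they are globally asymptotically controllable and pass the tests of Brockett and Coron.

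## I. Introduction

This paper addresses the question left open whenever a search for a control Lyapunov function fails: would a larger template succeed, or is there no CLF at all? We consider *reach-while-stay* properties. These require a controller to bring every state of an initial set $I$ into a goal $G$ without leaving a safe set $S$.

Ravanbakhsh and Sankaranarayanan [1] derive such controllers for switched plants from a single polynomial CLF, which they find by counterexample-guided inductive synthesis (CEGIS). Their procedure terminates for a fixed template and fixed tolerances. They identify the template degree and two tolerances as sources of incompleteness. The usual remedy is to raise the degree and tighten the tolerances. To make this a decision procedure, one needs a degree bound or a test showing that no CLF exists.

We show that neither is possible, even for control problems known to be solvable. A smooth CLF forces the control action to depend continuously on the initial state. We design plants for which such a continuous choice amounts to contracting a given loop in a fixed polyhedron. Whether the loop contracts is an instance of the word problem for groups.

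The results are as follows.

- **(A)** CLF existence is undecidable in a fixed dimension for two stable linear modes and three concentric balls, although each half of the initial ball always has a polynomial CLF (Theorem 1).
- **(B)** In that setting there is no computable degree bound and no constant-factor approximation of the least certifiable safe radius (Corollary 1).
- **(C)** The problem is undecidable for one fixed quadratic plant in $\mathbb R^4$, with a fixed non-convex safe set and a closed curve as initial set (Theorem 2).
- **(D)** Stabilizability by continuous feedback is undecidable for globally asymptotically controllable polynomial control-affine systems in $\mathbb R^{13}$ (Theorem 3). Hence Brockett's necessary condition cannot be completed to an effective necessary and sufficient one.

### A. Related Work

*Synthesis:* The method of [1] and its demonstrator-based successor [2] search within a given template. Asymptotic controllability yields locally Lipschitz CLFs [3] and discontinuous stabilizing feedback [4]. Smooth CLFs are more restrictive. They correspond to continuous relaxed feedback [5] and to robustness against measurement errors [6]. Section III adapts these known correspondences to RWS.

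*Obstructions:* Continuous feedback may fail to exist for controllable systems [7], [8]. Necessary conditions based on degree, homology and the Euler characteristic appear in [8]–[11]. Converse theorems for barrier functions are given in [12]. Our obstruction lies in a fundamental group. We know of no earlier proof that the existence of a smooth CLF is undecidable among solvable control problems.

*Degree bounds:* Common polynomial Lyapunov functions of switched linear systems have no degree bound depending only on the dimension [13], [14]. Exponential lower bounds for polynomial Lyapunov functions are proved in [15]. For CLFs, we exclude every computable bound in terms of the whole input.

*Undecidability:* Boundedness of matrix products [16], discrete-time switching stabilizability [17] and uniform stability in continuous time [18] are undecidable. There the behavior of the system is unknown, whereas our plants are known to meet the specification. Many verification problems become decidable once borderline instances are set aside [19], [20]. This does not help in Theorem 1, where the answer is unchanged by small perturbations of the matrices.

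*Techniques:* Loop contractibility has been used to prove undecidability in distributed computing [21], [22]. Other homotopy questions play this role for robust solvability of equations [23]. Nabutovsky [24] derived non-computable geometric bounds from Novikov's theorem, which we also use. Our passage to linear modes is a finite Carleman linearization, as in bilinear realization theory [25].

## II. Preliminaries

Let $\mathcal B_\rho$ be the closed Euclidean ball of radius $\rho$ about the origin. Let $\mathbb S\subset\mathbb R^3$ be the unit sphere and $\mathbb T\subset\mathbb C=\mathbb R^2$ the unit circle. *Smooth* means $C^\infty$. We use Tarski's decision procedure for real arithmetic and algorithmic triangulation of compact semialgebraic sets [26].

*System model:* A plant consists of finitely many polynomial vector fields $f_q$, $q\in Q$, on $\mathbb R^n$. A *memoryless controller* is a map $\mathrm{ctrl}:\mathbb R^n\to Q$. It is evaluated at sampling times, and its output is held until the next sample. A *mixture* is a field $Y=\sum_q\lambda_qf_q$, where the functions $\lambda_q\ge0$ are smooth and sum to one.

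*Specification:* The sets $I,G,S$ are compact, with $I\cup G\subset\operatorname{int}S$. A controller *enforces RWS* if every trace from $I$ reaches $G$ and lies in $S$ until then. It is *noise tolerant* if, for some $h>0$, it does so for all sampling schedules with gaps at most $h$ and all measurement errors of size at most $h$. A mixture is *safe* if its trajectories from $I$ lie in $S$ as long as they have not met $G$.

**Definition 1 (CLF, after [1]).** A $C^1$ function $V:\mathbb R^n\to\mathbb R$ is a CLF for $(I,G,S)$ if there are $\beta\in\mathbb R$ and $\epsilon_Q>0$ with

$$
V>\beta\ \text{ on }\partial S,\qquad V<\beta\ \text{ on }I\setminus G,\qquad \min_{q}\nabla V\cdot f_q<-\epsilon_Q\ \text{ on }S\setminus G .
$$

**Problem 1.** Given a plant and semialgebraic sets $I,G,S$, all with rational data, decide whether a polynomial CLF exists.

*The word problem:* Fix a recursively enumerable (r.e.) complete set $\mathcal H$ of positive integers. There is a finitely presented group $\Gamma$ with elements $a_1,\dots,a_4$ such that

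$$
a_1^Na_2a_1^{-N}=a_3^Na_4a_3^{-N}\iff N\in\mathcal H. \tag{1}
$$

We recall the standard argument. Imposing these relations for $N\in\mathcal H$ gives an amalgamated product of the free groups on $\{a_1,a_2\}$ and $\{a_3,a_4\}$. The elements $a_1^Na_2a_1^{-N}$ freely generate a subgroup of the first factor. For $N\notin\mathcal H$ the left side is therefore outside the amalgamated subgroup, and the relation fails. By Higman's theorem [27], every finitely generated, recursively presented group embeds in a finitely presented one.

## III. Control Lyapunov Functions and Mixtures

Three lemmas let us reason about mixtures in place of certificates. All proofs are in the Appendix.

**Lemma 1.**

1. If a CLF exists, some mixture brings every point of $I$ to $G$ within a uniform time, through $\operatorname{int}S$.
2. If a CLF exists, so does a noise tolerant controller.
3. If a noise tolerant controller exists, so does a safe mixture.

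**Lemma 2.** Let $G=\mathcal B_r$ and $S=\mathcal B_R$ with $0<r<R$. Suppose the origin is globally asymptotically stable for a mixture whose trajectories from $I$ stay in $\mathcal B_{R'}$ for some $R'<R$. Then $(I,G,S)$ has a polynomial CLF.

**Lemma 3.** If $I=I_1\cup I_2$ and each $(I_j,G,S)$ has a CLF, then a memoryless controller with a fixed sampling period enforces RWS for $(I,G,S)$.

The sampling period in Lemma 3 is a minimum dwell time.

## IV. Undecidability for Two Linear Modes

**Theorem 1.** There are an integer $n$ and an algorithm with the following property. Given integers $N,\mu\ge1$, it returns matrices $A_+,A_-\in\mathbb Q^{n\times n}$ and rationals $R>1$, $\delta>0$. For the plant $\dot x=A_\pm x$ and the sets

$$G=\mathcal B_{1/3},\qquad I=\mathcal B_1,\qquad S=\mathcal B_R,$$

the following hold.

1. The plant is uniformly exponentially stable under arbitrary switching.
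2. Each half-ball $I\cap\{\pm x_2\ge0\}$, taken as initial set, has a polynomial CLF. Hence a memoryless controller with a fixed sampling period enforces RWS for $(I,G,S)$.
3. If $N\in\mathcal H$, then $(I,G,S)$ has a polynomial CLF.
4. If $N\notin\mathcal H$ and $1<R'\le\mu R$, then $(I,G,\mathcal B_{R'})$ has no safe mixture, and so no $C^1$ CLF. This remains true if $A_\pm$ are replaced by any matrices within distance $\delta$ in operator norm.

The construction has three steps. We turn (1) into a continuous selection problem on $\mathbb S$. We then express that problem by a condition linear in the point of $\mathbb S$. Finally we make the condition govern the overshoot of a linear plant.

### A. A Selection Problem

Fix a compact rational polyhedron $X\subset\mathbb R^\ell$ with $\pi_1(X,0)=\Gamma$. Fix rational piecewise linear loops $\gamma_i:[0,1]\to X$ representing the $a_i$. For $\varphi\in\mathbb T$ put

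$$
\hat\gamma_i(\varphi)=\begin{cases}\gamma_i\big((1-\operatorname{Im}\varphi)/2\big)&\operatorname{Re}\varphi\le0,\\ 0&\operatorname{Re}\varphi\ge0.\end{cases}
$$

Define maps $\omega_j^\pm:J_j\times\mathbb T\to X$ as follows.

| $J_j$ | $[-1,0]$ | $[0,\frac18]$ | $[\frac18,\frac28]$ | $[\frac28,\frac38]$ | $[\frac38,1]$ |
|---|---|---|---|---|---|
| $\omega_j^+(\theta,\varphi)$ | $0$ | $\hat\gamma_1(\varphi)$ | $\gamma_2(8\theta-1)$ | $\hat\gamma_1(\bar\varphi)$ | $0$ |
| $\omega_j^-(\theta,\varphi)$ | $0$ | $\hat\gamma_3(\varphi)$ | $\gamma_4(8\theta-1)$ | $\hat\gamma_3(\bar\varphi)$ | $0$ |

Let $K\subset\mathbb S\times X\times\mathbb T$ consist of the triples $(\sigma,p,\varphi)$ that satisfy at least one of the following conditions:

- (i) $\sigma_2\ge0$, and $p=\omega_j^+(\sigma_1,\varphi)$ for some $j$ with $\sigma_1\in J_j$;
- (ii) $\sigma_2\le0$, and $p=\omega_j^-(\sigma_1,\varphi)$ for some $j$ with $\sigma_1\in J_j$;
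- (iii) $|\sigma_1|\le\frac38$ and $|\sigma_2|\le\frac38$.

The compact set $K$ does not depend on $N$. The instance enters through a rational frequency $\nu$ with $|\nu-16\pi N|<1$. This is what keeps the dimension fixed.

A *section* over a subset of $\mathbb S$ is a continuous map $p$ with $(\sigma,p(\sigma),e^{i\nu\sigma_1})\in K$ on that subset.

**Lemma 4.** There is a rational $c_1\in(0,\frac1{16})$, independent of $N$, such that the following hold with $\Delta=c_1/(1+\nu)$.

1. There is a section over the hemisphere $\{\sigma_2\ge0\}$.
2. If $N\in\mathcal H$, there is a section over $\mathbb S$.
3. Suppose a continuous map $(d,p):\mathbb S\to\mathbb R^3\times\mathbb R^\ell$ satisfies $|d(\sigma)-\sigma|\le\Delta$ and $\operatorname{dist}\big((d,p,e^{i\nu d_1}),K\big)\le\Delta$ everywhere. Then $N\in\mathcal H$.

### B. An Algebraic Form

The pieces of $K$ are defined by linear inequalities and the equations of $\mathbb S$ and $\mathbb T$. Thus

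$$K=\bigcup_{E\in\mathcal E}\{v\in\mathbb R^{\ell+5}: b_i(v)\ge0\text{ for all }i\in E\}$$

for finitely many rational polynomials $b_i$ and a finite family $\mathcal E$ of index sets. Take an integer $\rho_0$ with $K\subset\mathcal B_{\rho_0}$. With slack variables $w=(w_0,w_i,w_i')$, set

$$
F(v,w)=(|v|^2+w_0^2-\rho_0^2)^2+\sum_i\Big[(b_i(v)-w_i^2+w_i'^2)^2+(w_iw_i')^2\Big]+\prod_{E\in\mathcal E}\sum_{i\in E}w_i'^2 .
$$

Write $y=(d,p,w)\in\mathbb R^m$, so that $y_1=d_1$. For an integer $L$, define a linear map $P(y):\mathbb R^3\to\mathbb R^6$ by

$$
P(y)s=L\Big(F\big((d,p,e^{i\nu y_1}),w\big)\,s,\ \ d\times s\Big). \tag{2}
$$

**Lemma 5.** There is a radius $\rho_1$, independent of $N$ and $\mu$, and one can compute $L$ from $(N,\mu)$, such that the following hold.

1. Some continuous map $y^*$ with values in $\mathcal B_{\rho_1}$ satisfies $P(y^*(\sigma))\sigma=0$ on the hemisphere $\{\sigma_2\ge0\}$. If $N\in\mathcal H$, there is such a map on all of $\mathbb S$.
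2. If a continuous map $y:\mathbb S\to\mathbb R^m$ satisfies $|P(y(\sigma))\sigma|\le3(\mu+1)$ for all $\sigma$, then $N\in\mathcal H$.

### C. Building the Plant

A single scalar input can set all $m$ coordinates of $y$ through its moments. Monomials are linearly independent on $[\frac14,\frac34]$. So there are smooth functions $\psi_1,\dots,\psi_m$ supported in that interval, and an integer $\kappa$, with

$$
\kappa\int t^{j-1}\psi_i(t)\,dt=\begin{cases}1&i=j,\\0&i\ne j,\end{cases}\qquad\Big|\sum_iy_i\psi_i(t)\Big|\le1\ \text{ for }y\in\mathcal B_{\rho_1}. \tag{3}
$$

For a signal $u:[0,\infty)\to[-1,1]$, let $y_u(t)$ have coordinates $\kappa\int_0^tr^{j-1}u(r)\,dr$.

Fix an integer $D\ge1+m\deg F$. Let $\Phi(t,y)\in\mathbb R^k$ list the nonzero functions among

$$
t^iy^\alpha\cos(j\nu y_1),\qquad t^iy^\alpha\sin(j\nu y_1),\qquad i+m|\alpha|\le D,\quad 0\le j\le D,
$$

beginning with $1$ and $t$. The number $k$ does not depend on $N$ or $\mu$. Differentiation gives rational matrices $B_0,B_1$ with

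$$\tfrac{d}{dt}\Phi(t,y_u(t))=(B_0+uB_1)\,\Phi(t,y_u(t)).$$

Compute an integer $C_1\ge1$ that bounds both $\|P\|$ and the Lipschitz constant of $P$ on a ball containing $\mathcal B_{\rho_1}$ and $[-\kappa,\kappa]^m$. Put $\varepsilon=1/(2C_1)$. By the choice of $D$, there is a rational linear map $\Lambda:\mathbb R^{k\times3}\to\mathbb R^6$ with

$$\Lambda\big(\Phi(t,y)s^{\mathsf T}\big)=\varepsilon t\,P(y)s .$$

The state of the plant is $x=(s,z,o)\in\mathbb R^3\times\mathbb R^{(k-1)\times3}\times\mathbb R^6$, with the Euclidean norm of all its entries. Thus $n=3k+6$ and $x_2=s_2$. For an integer $W$ chosen below, put $R=W^2$ and change coordinates by

$$
Z=\Phi(0,0)s^{\mathsf T}+\frac1W\begin{pmatrix}0\\ z\end{pmatrix},\qquad \zeta=o-R\,\Lambda Z. \tag{4}
$$

The map $x\mapsto(Z,\zeta)$ is rational, linear and invertible. The first row of $Z$ is $s^{\mathsf T}$. The modes $A_\pm$ are the cases $u=\pm1$ of

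$$
\dot Z=(B_0+uB_1)Z-\varepsilon Z,\qquad\dot\zeta=-\varepsilon\zeta. \tag{5}
$$

Mixtures correspond to smooth feedback laws $u(x)\in[-1,1]$.

**Lemma 6.** System (5) is exponentially stable, uniformly over all signals $u$. One can compute an integer $C_2\ge1$, independent of $W\ge1$, such that for all signals, all $t\ge0$ and all $x(0)=(s_0,z_0,o_0)\in\mathcal B_1$,

$$
\varepsilon te^{-\varepsilon t}\|P(y_u(t))\|\le C_2,\qquad
\frac{|x(t)|}{R}\le\varepsilon te^{-\varepsilon t}\,|P(y_u(t))s_0|+\frac{C_2}{W}. \tag{6}
$$

If $z_0=0$ and $o_0=0$, then $o(t)=R\,\varepsilon te^{-\varepsilon t}P(y_u(t))s_0$ exactly.

We take

$$W=\max\{8C_2,\ 2C_1(1+2\kappa m^2C_2)\}. \tag{7}$$

The direction $\sigma=s/|s|$ never changes. To stay safe, the controller must make $P(y)\sigma$ small before the factor $\varepsilon te^{-\varepsilon t}$ peaks. It can always do so. By Lemma 5, it can do so continuously in $\sigma$ only when $N\in\mathcal H$.

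### D. Consequences for Synthesis

**Corollary 1.** Consider rational plants with two linear modes in the dimension $n$ of Theorem 1, exponentially stable under arbitrary switching. Let $G=\mathcal B_{1/3}$, $I=\mathcal B_1$ and $S=\mathcal B_R$.

1. The existence of a polynomial CLF, of a $C^1$ CLF, and of a noise tolerant controller are each undecidable, even when RWS is promised to be enforceable. Problem 1 is r.e.-complete.
2. No computable function of the input bounds the least degree of a polynomial CLF on the instances that have one.
3. The infimum $R^*$ of the radii $R>1$ that admit a CLF is finite, but no algorithm approximates it within a constant factor.

So a CEGIS loop that enlarges its template after each failure has no computable stopping rule that is always correct. The same applies to any other family of $C^1$ templates that is dense in $C^1(S)$.

## V. Nonlinear Plants

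### A. Four State Variables

The dimension in Theorem 1 is large. With non-convex sets, the same obstruction appears within the range of dimensions tested in [1].

**Theorem 2.** Consider the plant on $\mathbb R^4$ with the nine modes $-x$ and $\pm(|x|^2-1)e_i$, $1\le i\le4$. Let $G=\mathcal B_1$. There is a fixed rational polyhedron $S$, and one can compute from $N$ a smooth closed semialgebraic curve $I$, such that:

1. a memoryless controller with a fixed sampling period enforces RWS;
2. if $N\in\mathcal H$, there is a polynomial CLF;
3. if $N\notin\mathcal H$, there is no $C^1$ CLF.

### B. Stabilization

Now consider $\dot x=f_0(x)+\sum_iu_if_i(x)$ with unconstrained inputs and no safe set. A *local CLF* is a $C^1$ function $V$, positive definite near $0$, such that at each nearby $x\ne0$ some input makes $\dot V<0$. Equivalently, one of the modes $f_0,\pm f_i$ decreases $V$ at $x$.

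**Theorem 3.** From $N$ one can compute such a system on $\mathbb R^{13}$, whose vector fields are homogeneous polynomials with rational coefficients, such that the following hold.

1. The system is globally asymptotically controllable to $0$, with state and input bounded by a constant times $|x(0)|$.
2. Some Lipschitz feedback vanishing at $0$ gives a closed loop with an isolated zero of index $(-1)^{13}$ there. Hence Brockett's surjectivity condition [8] and Coron's homological condition [9] hold.
3. If $N\in\mathcal H$, a Lipschitz feedback makes $0$ globally asymptotically stable.
4. If $N\notin\mathcal H$, there is no local CLF, and no continuous feedback makes $0$ locally asymptotically stable.

## VI. Conclusion

A solvable RWS problem need not have a smooth CLF, and no algorithm can tell when it does. In Theorems 1 and 2 the difficulty disappears if the certificate may be the minimum of two polynomials. This is a reason to use piecewise templates, rather than higher degrees alone.

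Several questions remain. We have not estimated the dimension in Theorem 1, and we do not settle Problem 1 in dimensions two and three. Theorem 1 concerns RWS and does not address smooth CLFs for the stabilization of switched linear systems. Theorem 3 is not claimed for small-time locally controllable systems.

## Appendix: Proofs

### Proof of Lemma 1

(1) Let $C$ be the closure of $S\setminus G$. The open sets $\{\nabla V\cdot f_q<-\epsilon_Q/2\}$ cover $C$. A partition of unity gives a mixture $Y$ with $\nabla V\cdot Y<-\epsilon_Q/2$ on $C$. Along a trajectory from $I\setminus G$, the value of $V$ starts below $\beta$ and decreases until $G$ is met. So the trajectory cannot touch $\partial S$ first. Since $V$ is bounded on $S$, the time needed is uniformly bounded.

(2) Let $\mathrm{ctrl}(x)$ minimize $\nabla V(x)\cdot f_q(x)$. These functions are uniformly continuous near $S$. For small $h$, the mode chosen from a measurement within $h$ of a state in $S\setminus G$ therefore keeps $\dot V<-\epsilon_Q/2$ for time $h$. Conclude as in (1).

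(3) Take weights $\lambda_q$ subordinate to the open cover

$$U_q=\{x:\operatorname{dist}(x,\mathrm{ctrl}^{-1}(q))<h/2\}.$$

Let $x(\cdot)$ be a trajectory of this mixture that starts in $I$ and avoids $G$ on $[0,T]$. Divide $[0,T]$ into short steps. On the step beginning at $t_j$, apply each mode $q$ for the fraction $\lambda_q(x(t_j))$ of the step.

By the usual Euler estimate, these switched traces converge uniformly to $x(\cdot)$ as the steps shrink. For short steps they avoid $G$, and they use mode $q$ only within distance $h$ of $\mathrm{ctrl}^{-1}(q)$. They are therefore traces of the controller under admissible measurement errors, and lie in $S$. Since $S$ is closed, so does $x(\cdot)$. ∎

### Proof of Lemma 2

Let $Y$ be the mixture. For a smooth $a\ge0$ vanishing near $0$, put $V_a(x)=\int_0^\infty a(x(t))\,dt$ along the trajectory from $x$. The integrand vanishes after a locally uniform time. So $V_a$ is smooth and $\nabla V_a\cdot Y=-a$.

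Choose $a$ positive on $\{|x|\ge r\}$. Choose a second such function $b$ that vanishes on $\mathcal B_{R'}$ and is positive on $\partial S$. Then $V_b=0$ on $I$ and $V_b>0$ on $\partial S$. Put $\beta=1+\max_IV_a$.

For large $c$, the function $V=V_a+cV_b$ is below $\beta$ on $I$ and above $\beta$ on $\partial S$. Also $\min_q\nabla V\cdot f_q\le\nabla V\cdot Y<0$ on $S\setminus\operatorname{int}G$. These are strict inequalities on compact sets, and polynomials are dense in $C^1(S)$. ∎

### Proof of Lemma 3

Shift the two CLFs $V_1,V_2$ so that $\beta=0$, take a common $\epsilon_Q$, and put $U=\min(V_1,V_2)$. At a sampled state in $S\setminus G$, choose $j$ with $V_j=U$ and a mode with $\nabla V_j\cdot f_q<-\epsilon_Q$. By uniform continuity, $\dot V_j<-\epsilon_Q/2$ persists for a fixed time $h$.

With period $h$, we get $U(x(t))\le U(x(0))-\epsilon_Qt/2$ until a sample lies in $G$. Now $U<0$ on $I\setminus G$, $U>0$ on $\partial S$, and $U$ is bounded on $S$. So RWS holds. ∎

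### Proof of Lemma 4

For $\theta\in J_j$ put $\alpha^\pm(\theta)=\omega_j^\pm(\theta,e^{i\nu\theta})$. At each breakpoint, $\nu\theta$ is within $\frac38$ of a multiple of $2\pi$, so both adjacent formulas give $0$. Thus $\alpha^\pm$ are continuous loops, equal to $0$ outside $[0,\frac38]$.

On each of $[0,\frac18]$ and $[\frac28,\frac38]$, the point $e^{i\nu\theta}$ traverses the left half-circle exactly $N$ times. So $\alpha^+$ and $\alpha^-$ represent the two sides of (1). Let $c_0$ be a common Lipschitz constant of the $\omega_j^\pm$. Then $\alpha^\pm$ are $c_0(1+\nu)$-Lipschitz.

(1) Take $p(\sigma)=\alpha^+(\sigma_1)$.

(2) Since $N\in\mathcal H$, there is a continuous map $[-\frac38,\frac38]^2\to X$ equal to $\alpha^+$ on the top edge, $\alpha^-$ on the bottom edge, and $0$ on the sides. Use it when $(\sigma_1,\sigma_2)$ lies in this square. Elsewhere use $\alpha^+(\sigma_1)$ if $\sigma_2\ge0$ and $\alpha^-(\sigma_1)$ if $\sigma_2\le0$. The pieces agree where they meet.

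(3) Fix $\rho>0$ such that the closed $\rho$-neighborhood $X_\rho$ retracts onto $X$. Choose $c_1<\frac1{16}$ with $(1+3c_0)c_1\le\rho$.

For each $\sigma$, take $(\sigma',p',\varphi')\in K$ within $\Delta$ of $(d,p,e^{i\nu d_1})$. Then

$$|\sigma'-\sigma|\le2\Delta<\tfrac18,\qquad|\varphi'-e^{i\nu\sigma_1'}|\le(1+\nu)\Delta .$$

Since $p'\in X$, we have $p(\sigma)\in X_\rho$.

Identify the square $\Sigma=[-\frac12,\frac12]^2$ with the part of $\mathbb S\cap\{\sigma_3>0\}$ above it. For $\sigma\in\partial\Sigma$, the point $\sigma'$ cannot satisfy (iii). On the two sides it follows that $p'=0$. On the top edge (i) holds, and therefore

$$|p(\sigma)-\alpha^+(\sigma_1)|\le\Delta+c_0(1+\nu)\Delta+2c_0(1+\nu)\Delta\le\rho .$$

The same bound holds on the bottom edge with $\alpha^-$.

Straight segments thus give a homotopy in $X_\rho$ from $p|_{\partial\Sigma}$ to the loop $\alpha^+(\alpha^-)^{-1}$. Since $p$ maps all of $\Sigma$ into $X_\rho$, this loop contracts in $X_\rho$, and hence in $X$. By (1), $N\in\mathcal H$. ∎

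### Proof of Lemma 5

The set $\{F\le1\}$ is compact. Indeed, the first term of $F$ bounds $v$ and $w_0$. The middle terms then bound $w_i^2-w_i'^2$ and $w_iw_i'$, and hence $w_i^2+w_i'^2$. Choose $\rho_1$ so that this set lies in $\mathcal B_{\rho_1}$.

At a zero of $F$ we have $w_i^2=\max(b_i,0)$ and $w_i'^2=\max(-b_i,0)$, and the product term forces $v\in K$. Conversely, taking nonnegative square roots gives a continuous map $w(v)$ with $F(v,w(v))=0$ on $K$.

(1) Take a section $p$ from Lemma 4, and put

$$y^*(\sigma)=\big(\sigma,\ p(\sigma),\ w(\sigma,p(\sigma),e^{i\nu\sigma_1})\big).$$

Both components of (2) vanish at $s=\sigma$.

(2) By compactness, some rational $0<\xi\le\Delta/4$ satisfies

$$F(v,w)\le\xi\implies\operatorname{dist}(v,K)\le\Delta/4 .$$

This is a statement of real arithmetic, so such a $\xi$ can be found by search. Take $L\ge3(\mu+1)/\xi$.

The hypothesis now gives $\operatorname{dist}((d,p,e^{i\nu d_1}),K)\le\Delta/4$ and $|d\times\sigma|\le\Delta/4$. The first bound implies $\big||d|-1\big|\le\Delta/4$. Hence $\big||d\cdot\sigma|-1\big|\le\Delta/2$, and $d$ lies within $\Delta$ of $\operatorname{sign}(d\cdot\sigma)\,\sigma$.

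The sign is constant because $\mathbb S$ is connected. If it is negative, replace $y(\sigma)$ by $y(-\sigma)$. Lemma 4(3) gives $N\in\mathcal H$. ∎

### Proof of Lemma 6

Give the entry of $\Phi$ containing $t^iy^\alpha$ the weight $i+m|\alpha|\in\{0,\dots,D\}$. Write $B_1=B_1'+\Omega$, where $\Omega$ comes from differentiating the trigonometric factor. Since $\dot y_1=\kappa u$, the matrix $\Omega$ is skew-symmetric and preserves weights. The matrices $B_0$ and $B_1'$ express the derivative of each entry through entries of strictly smaller weight.

Let $\Xi(t)$ be the transition matrix of $B_0+uB_1$. Factor out the orthogonal matrix $\exp(\Omega\int_0^tu)$. The remaining coefficient matrix is strictly triangular with respect to weight, so its Peano–Baker series stops at order $D$. With $c\ge\|B_0\|+\|B_1'\|$, this gives

$$\|\Xi(t)\|\le(1+ct)^D .$$

Uniform exponential stability of (5) follows. Moreover $e^{-\varepsilon t}\|\Xi(t)\|\le M:=\max(1,cD/\varepsilon)^D$.

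Since $\Xi(t)\Phi(0,0)=\Phi(t,y_u(t))$, the first bound in (6) holds once $C_2\ge\|\Lambda\|M|\Phi(0,0)|$.

Write $\bar z=\binom{0}{z_0}$. From (4) and (5), using $\Lambda(\Phi(0,0)s_0^{\mathsf T})=0$,

$$
\frac{o(t)}R=\varepsilon te^{-\varepsilon t}P(y_u(t))s_0+\frac{e^{-\varepsilon t}}W\Lambda\big(\Xi(t)\bar z-\bar z\big)+\frac{e^{-\varepsilon t}}Ro_0 .
$$

This proves the exact formula. The last two terms have total norm at most $(\|\Lambda\|(M+1)+1)/W$. Also $|s(t)|\le1$ and $|z(t)|\le W(M+1)(|\Phi(0,0)|+1)$. Dividing these by $R=W^2$ gives the second bound in (6), with a computable $C_2$ independent of $W$. ∎

### Proof of Theorem 1

The objects $K,F,c_1,\rho_1,\kappa,D$ are fixed and built into the algorithm. It computes $\nu,L,C_1,\varepsilon,C_2,W$ in that order. Part 1 is contained in Lemma 6.

*Parts 2 and 3.* Let $y^*$ be as in Lemma 5(1). Its domain is the hemisphere for part 2 and $\mathbb S$ for part 3. By Tietze extension and smoothing, choose a smooth map $\hat y:\mathbb S\to\mathcal B_{\rho_1}$ within $1/W$ of $y^*$ on that domain.

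Let $Z_2\in\mathbb R^3$ be the second row of $Z$. By (5), $\dot s=-\varepsilon s$ and $\dot Z_2=s-\varepsilon Z_2$. So for $s\ne0$ the function $\tau(x)=Z_2\cdot s/|s|^2$ satisfies $\dot\tau=1$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and equal to one on $[1/(6C_2),\infty)$. Define

$$u(x)=\chi(|s|)\sum_i\hat y_i(s/|s|)\,\psi_i(\tau(x)),$$

with $u=0$ where $s=0$. This feedback is smooth, and $|u|\le1$ by (3). Its closed loop is globally asymptotically stable by Lemma 6.

Let $x(0)\in I$, with $x_2(0)\ge0$ in part 2. We claim that

$$\varepsilon te^{-\varepsilon t}|P(y_u(t))s_0|\le\tfrac12\qquad\text{for all }t\ge0. \tag{8}$$

If $|s_0|\le1/(2C_2)$, this follows from the first bound in (6). For $t\le1$ it follows from $\varepsilon C_1=\frac12$.

It remains to treat $|s_0|>1/(2C_2)$ and $t\ge1$. Put $\sigma=s_0/|s_0|$. We have $\tau(x(t))=t+\tau_0$ with $|\tau_0|\le2C_2/W\le\frac14$. Hence the applied signal vanishes after time $1$. On $[0,1]$ we have $\chi(|s(t)|)=1$, so the signal is

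$$u(t)=\sum_i\hat y_i(\sigma)\psi_i(t+\tau_0).$$

For $t\ge1$, the $j$th coordinate of $y_u(t)$ equals

$$\kappa\int(r-\tau_0)^{j-1}\sum_i\hat y_i(\sigma)\psi_i(r)\,dr .$$

Both $r$ and $r-\tau_0$ lie in $[0,1]$. By (3), this coordinate differs from $\hat y_j(\sigma)$ by at most $\kappa m|\tau_0|$. Therefore, by (7),

$$|y_u(t)-y^*(\sigma)|\le\frac{1+2\kappa m^2C_2}{W}\le\frac1{2C_1}.$$

Since $P(y^*(\sigma))s_0=0$ and $P$ is $C_1$-Lipschitz, (8) follows.

By (6), (7) and (8), the trajectory stays in $\mathcal B_{3R/4}$. Lemma 2 gives a polynomial CLF $V$. This proves part 3, and part 2 for the half-ball $x_2\ge0$. By linearity, $V(-x)$ serves for the other half. Lemma 3 gives the controller.

*Part 4.* Take an integer $a\ge1+\max\|A_\pm\|$. Compute a rational $0<\delta\le1$ with $\delta\varepsilon^{-1}e^{a/\varepsilon}\le0.01$. Suppose a plant within $\delta$ of $A_\pm$ has a safe mixture for $(I,G,\mathcal B_{R'})$.

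For $\sigma\in\mathbb S$, let $\tilde x_\sigma$ be the trajectory of this mixture from $(\sigma,0,0)\in I$. The signal $u_\sigma(t)$ applied along it is jointly continuous in $(\sigma,t)$. Let $x_\sigma$ be the response of the unperturbed plant to the same signal and initial state. By variation of constants,

$$|\tilde x_\sigma(t)-x_\sigma(t)|\le\delta te^{at}\le0.01\qquad(0\le t\le1/\varepsilon).$$

On this interval the $s$-component of $x_\sigma$ has norm at least $e^{-1}$. Thus $|\tilde x_\sigma|\ge e^{-1}-0.01>\frac13$, and $\tilde x_\sigma$ has not met $G$. Safety gives

$$|x_\sigma(1/\varepsilon)|\le\mu R+0.01\le(\mu+1)R .$$

Put $y(\sigma)=y_{u_\sigma}(1/\varepsilon)$, which is continuous in $\sigma$. The exact formula of Lemma 6 yields

$$|P(y(\sigma))\sigma|\le e(\mu+1)<3(\mu+1).$$

By Lemma 5(2), $N\in\mathcal H$. So for $N\notin\mathcal H$ there is no safe mixture, and by Lemma 1 there is no CLF. ∎

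### Proof of Corollary 1

(1) By Theorem 1 and Lemma 1, each of the three objects exists for the constructed instance exactly when $N\in\mathcal H$. For a fixed degree, the existence of a polynomial CLF is a sentence of real arithmetic. Hence Problem 1 is r.e.

(2) A computable degree bound and Tarski's procedure would decide $\mathcal H$.

(3) Lemma 2, applied to a single mode and a large $R$, shows $R^*<\infty$. In Theorem 1 we have $R^*\le R$ if $N\in\mathcal H$, and $R^*\ge\mu R$ otherwise. An approximation within a factor $c$ would separate these cases when $\mu>c^2$. ∎

### Proof of Theorem 2

Every finite 2-complex is homotopy equivalent to a compact polyhedron in $\mathbb R^4$ (Stallings; see [28]). Taking a regular neighborhood, translating and scaling, we obtain a connected rational polyhedron $S$ with $\pi_1(\operatorname{int}S)\cong\Gamma$ and $\mathcal B_2\subset\operatorname{int}S$. Put $U=\operatorname{int}S\setminus\mathcal B_{3/2}$. By van Kampen's theorem, $U\subset\operatorname{int}S$ induces an isomorphism of fundamental groups.

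From fixed polygonal loops for the $a_i$, form a loop in $U$ representing

$$a_1^Na_2a_1^{-N}a_3^Na_4^{-1}a_3^{-N}.$$

Approximate it in $U$, within its free homotopy class, by an embedded curve $I$ parametrized by a rational trigonometric polynomial. Such a curve exists by general position. It can be found by search, since closeness can be verified numerically and embeddedness by Tarski's procedure.

(2) If $N\in\mathcal H$, then $I$ is homotopic in $U$ to a small circle in $\{\frac32<|x|<2\}$. Homotopic embeddings of a circle in a 4-manifold are isotopic, and the isotopy extends to the ambient manifold [29]. So some diffeomorphism $\phi$, compactly supported in $U$, maps $I$ into $\{|x|<2\}$.

Put $V=|\phi|^2$ and $\beta=4$. Then $V<\beta$ on $I$, and $V=|x|^2>\beta$ on $\partial S$. Where $|x|>1$ we have $\nabla V\ne0$, so one of the modes $\pm(|x|^2-1)e_i$ decreases $V$. Where $|x|=1$ the mode $-x$ does. Compactness and $C^1$ approximation give a polynomial CLF.

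(1) Any embedded arc in $U$ can be moved into the same shell by such a diffeomorphism. So, for every $N$, each half of $I$ has a CLF. Apply Lemma 3.

(3) Suppose a CLF exists, and take the mixture from Lemma 1(1). On $\partial G$ every mixture is a nonnegative multiple of $-x$, so $G$ is forward invariant. The flow therefore deforms the whole curve $I$ into $G$ within $\operatorname{int}S$. So $I$ is null-homotopic, and $N\in\mathcal H$. ∎

### Proof of Theorem 3

*The region.* By Novikov's construction [30], [31], one can compute from $N$ a triangulated homology 5-sphere that is simply connected exactly when $N\in\mathcal H$. Remove one open 5-simplex. The resulting complex $X_N$ is acyclic, and it is contractible exactly when $N\in\mathcal H$. It embeds in $\mathbb R^{11}$.

There is a rational polynomial $h_0$ on $\mathbb R^{11}$ with three properties:

- zero is a regular value of $h_0$;
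- the leading form of $h_0$ is positive definite;
- $\{h_0\le0\}$ is homotopy equivalent to $X_N$.

To see this, take a smooth defining function of a regular neighborhood of $X_N$, contained in some ball $\mathcal B_\rho$. Approximate it in $C^1$ on $\mathcal B_{3\rho}$ by a polynomial, and add a large even power of $|\eta|/(2\rho)$.

Such an $h_0$ can be found by search. The first two properties are decidable. The third is semidecidable: triangulate the sublevel set, then enumerate simplicial maps and homotopies between subdivisions.

Let $b=\deg h_0$, which is even. On $\mathbb R^{12}$ put

$$h(\eta)=h_0(\eta_1,\dots,\eta_{11})+\eta_{12}^b,\qquad \mathcal M=\{h\le0\}.$$

Then $\mathcal M$ is a compact smooth manifold homotopy equivalent to $X_N$. Its boundary is the double of $\{h_0\le0\}$. After a rational translation and scaling, $\mathcal B_1\subset\operatorname{int}\mathcal M$. Let $\mathcal Z=\mathcal M\setminus\operatorname{int}\mathcal B_1$.

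If $N\in\mathcal H$, then $\{h_0\le0\}$ is contractible. Its boundary is connected by Lefschetz duality, so its double is simply connected. The h-cobordism theorem [32] then shows that $\mathcal Z$ is diffeomorphic to $\partial\mathcal B_1\times[0,1]$.

*The system.* Put

$$g=(|\eta|^2-1)h,\qquad Y_0=h\,\eta-(|\eta|^2-1)\nabla h .$$

The function $g$ is negative on $\operatorname{int}\mathcal Z$, zero on $\partial\mathcal Z$, and positive elsewhere. The field $Y_0$ points strictly into $\mathcal M$ on $\partial\mathcal M$, and strictly into $\mathcal B_1$ on $\partial\mathcal B_1$. By Euler's identity for the leading form of $h$, we have $Y_0\cdot\eta<0$ outside some ball $\mathcal B_{R_0}\supset\mathcal M$.

For $x=(r,y)\in\mathbb R\times\mathbb R^{12}$, let $H(x)=r^{b+2}g(y/r)$. With $u\in\mathbb R^{12}$, define

$$\dot r=-Hr,\qquad\dot y=-Hy+r^{b+3}Y_0(y/r)+Hu .$$

The drift and the input fields are homogeneous polynomials. The hyperplane $r=0$ is invariant. On it, $u=0$ gives $\dot y=-H(0,y)y$, with $H(0,y)>0$ for $y\ne0$.

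For $r\ne0$, put $\eta=y/r$ and $v=u/r$, and rescale time by the positive factor $r^{b+2}$. The system becomes

$$\eta'=Y_0(\eta)+g(\eta)v,\qquad r'=-g(\eta)r. \tag{9}$$

Since $g$ vanishes on $\partial\mathcal Z$, the sets $\mathcal M$ and $\operatorname{int}\mathcal B_1$ are forward invariant under every locally bounded input.

*Claim.* Suppose $v$ is bounded and vanishes while $\eta\notin\mathcal Z$, and $\eta$ spends rescaled time at most $T$ in $\mathcal Z$. Then $x\to0$ and $|x(t)|\le C_T|x(0)|$.

Indeed, $|r|$ grows only in $\mathcal Z$, and so by a bounded factor. Also $|\eta|\le\max(|\eta(0)|,R_0)$. These two facts give the bound. Eventually $\eta$ follows $Y_0$ and stays outside $\mathcal Z$. Since $Y_0$ crosses $\partial\mathcal Z$ transversally, $\eta$ eventually keeps a positive distance from $\mathcal Z$. Then $g$ is bounded below by a positive constant, and $r\to0$. The original time tends to infinity because $r$ is bounded. This proves the claim.

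*Part 1.* The set $\operatorname{int}\mathcal Z$ is connected, and the $\eta$-equation is fully actuated there. Near $\partial\mathcal Z$ the drift carries $\eta$ inward across the boundary. So every point of $\mathcal Z$ can be steered into $\operatorname{int}\mathcal B_1$. By continuity and compactness, finitely many bounded inputs of bounded duration suffice. Use them while $\eta\in\mathcal Z$, use zero input otherwise, and apply the claim.

*Part 2.* Both $\mathcal M$ and $\mathcal B_1$ have Euler characteristic one, and $Y_0$ points into both. By the Poincaré–Hopf theorem, $Y_0/|Y_0|$ has total degree zero on $\partial\mathcal Z$. Hopf's extension theorem [29] gives a nowhere zero smooth field $Y$ on $\mathcal Z$ equal to $Y_0$ near $\partial\mathcal Z$.

Put $v=(Y-Y_0)/g$, extended by zero, and $u=r\,v(y/r)$. This feedback is smooth away from $0$ and homogeneous of degree one, hence Lipschitz. At a point $x\ne0$, the closed-loop field can be a multiple of $x$ only if $r=0$ or $\eta\notin\mathcal Z$. The multiple is then $-H(x)<0$. So the linear homotopy to $-x$ has no zero except the origin, and the index is $(-1)^{13}$.

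*Part 3.* Since $\mathcal Z$ is a product, there is a smooth function $\theta:\mathcal Z\to[0,1]$ without critical points, equal to $1$ on $\partial\mathcal M$ and $0$ on $\partial\mathcal B_1$. Near $\partial\mathcal Z$ we have $\nabla\theta\cdot Y_0<0$.

Take a smooth $\chi\ge0$, compactly supported in $\operatorname{int}\mathcal Z$ and positive wherever $\nabla\theta\cdot Y_0\ge0$. Put $v=c\chi\nabla\theta$. Since $g<0$ in $\operatorname{int}\mathcal Z$, for large $c$ we get $\nabla\theta\cdot(Y_0+gv)<0$ throughout $\mathcal Z$. The time spent in $\mathcal Z$ is then uniformly bounded. By the claim, the Lipschitz feedback $u=r\,v(y/r)$ is globally asymptotically stabilizing.

*Part 4.* By Kurzweil's converse theorem [33], a continuous, locally asymptotically stabilizing feedback yields a local CLF. So suppose a local CLF $V$ exists. A partition of unity gives a feedback, smooth on a punctured neighborhood of $0$, along which $V$ strictly decreases. Trajectories starting sufficiently near $0$ then stay near $0$ and converge to it.

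Fix a small $r_0>0$ and start from the points $(r_0,r_0\eta_0)$ with $\eta_0\in\mathcal M$. Since $\dot r=-Hr$ with $H$ bounded, $r$ stays positive and these trajectories exist for all time. None can keep $\eta$ in $\mathcal Z$ forever, because $r$ would then be nondecreasing. So each enters $\operatorname{int}\mathcal B_1$ and stays there.

By compactness, all have entered by a common time. The flow thus deforms $\mathcal M$, within itself, into a ball. Hence $\mathcal M$ is contractible, and $N\in\mathcal H$. ∎
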